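# A Complexity Study of Production Ramping with Identical Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that ramping alone makes unit commitment hard. Consider $m$ identical generators, initially off and never shut down, that must cover a nondecreasing load over $n$ periods with the least total operating time. Fix the ratio of the start-up limit to the ramp limit at any rational value above one, and let the capacity be part of the input. Then this start-up problem is strongly NP-hard, and its convex hull can require extended formulations of size $2^{\Omega(\sqrt n)}$. Both results carry over to unit commitment with identical generators and time-invariant costs. For the start-up problem we give a nearly matching algorithm and formulation of size $(mn)^{O(\sqrt n)}$. We solve it in time polynomial in $m$ and $n$ when the start-up limit is at most one ramp and the capacity is a whole number of ramps above it. Finally, we consider splitting an aggregate schedule among identical generators with ramp limits in both directions and no minimum up or down times. This is strongly NP-complete if the start-up and shut-down limit is more than one ramp above the minimum output, and polynomially solvable otherwise.

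**Keywords:** Ramping, unit commitment, identical generators, NP-hardness, extended formulations, aggregation

## 1 Introduction

This paper asks whether ramping constraints can make unit commitment hard when all generators are the same. We use the generator model of Damcı-Kurt et al. (2016) and assume that every generator is off before period 1.

Write $[i,j]$ for the set of integers from $i$ to $j$, and $y^+=\max\{y,0\}$. A generator has minimum output $\ell$, capacity $u$, start-up and shut-down limit $\bar u$, and ramp limit $\delta>0$, where $0\le\ell\le\bar u\le u$. In period $t$ it has status $x_t\in\{0,1\}$ and output $p_t$, with $x_0=p_0=0$. The start-up and shut-down indicators are $s_t=x_t(1-x_{t-1})$ and $z_t=x_{t-1}(1-x_t)$. For $t\in[1,n]$ the constraints are

$$\ell x_t\le p_t\le ux_t,\tag{1a}$$
$$p_t-p_{t-1}\le\bar us_t+\delta x_{t-1},\tag{1b}$$
$$p_{t-1}-p_t\le\bar uz_t+\delta x_t.\tag{1c}$$

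Let $\mathcal U$ be the set of schedules satisfying (1a) and (1b), and let $\mathcal R$ be the set satisfying all three. We study the following problems for $m$ generators with the same data.

- **Identical unit commitment (IUC).** Given loads $d_t$ and costs $h,f\ge0$, choose $m$ schedules with $\sum_gp_{t,g}\ge d_t$ for all $t$ so as to minimize $\sum_{t,g}(hx_{t,g}+fs_{t,g})$. The schedules come from $\mathcal U$ or from $\mathcal R$; our results hold in both cases.
- **Start-up problem (SU).** This is IUC with $h=1$, $f=0$ and no shut-downs allowed. The only decision is when to start each generator.
- **Disaggregation (DA).** Given a vector $(p,x,s)$, decide whether it is a sum of $m$ members of $\mathcal R$.

The usual formulations have variables for every generator, so we regard $m$ as written in unary. The capacity $u$ is always part of the input.

### 1.1 Motivation

For one generator, ramping is tractable. Frangioni and Gentile (2006) give a polynomial algorithm, and Knueven et al. (2018a) give a compact formulation of the convex hull. Damcı-Kurt et al. (2016) isolate the ramp-up constraints and derive facets for them, and Pan and Guan (2016) add minimum up and down times. Elgersma et al. (2026) review the known convex hulls.

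For many generators, Bendotti et al. (2019) prove strong NP-hardness. Their model has no ramping, and their reductions rely on differences among the generators. Such results do not tell us whether ramping is itself a source of difficulty. Problem SU isolates this question: without ramp and start-up limits, it is solved by having $\lceil\max_{i\le t}d_i/u\rceil$ generators on in period $t$. We know of no earlier hardness result for SU or IUC.

Identical generators are also the basis of aggregate models. Knueven et al. (2018b) observe that summing the usual variables can be inexact under ramping, and give an exact model with variables for each operating interval. Duan and Li (2026) give a counterexample to two aggregate formulations. These failures concern particular formulations. We show that, for $\bar u>\ell+\delta$, recognizing the valid aggregates is NP-complete.

Section 2 reformulates SU and gives two algorithms. Section 3 proves the lower bounds for SU and IUC when $\bar u>\delta$. Section 4 treats disaggregation.

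## 2 The Start-Up Problem

### 2.1 Reformulation

In Sections 2 and 3 we scale the data so that $\delta=1$, and write $b=\bar u$. A generator started in period $\tau$ can produce $\min\{u,b+t-\tau\}$ in every period $t\ge\tau$, and no more.

Let $s_\tau$ now denote the number of generators started in period $\tau\in[1,n]$. For real $y$ define

$$Z(y)=\sum_\tau s_\tau(y-\tau)^+.$$

This function is linear between consecutive integers, and $s_t=Z(t-1)-2Z(t)+Z(t+1)$. The number of generators on in period $t$ is $Z(t+1)-Z(t)$, and the objective value is $Z(n+1)$. The largest total output in period $t$ is

$$P_t=\sum_{\tau\le t}s_\tau(t+b-\tau)-\sum_\tau s_\tau(t+b-u-\tau)^+.$$

We use two other forms of this expression:

$$P_t=bZ(t+1)-(b-1)Z(t)-Z(t+b-u),\tag{2}$$

$$P_t=Z(t+b)-Z(t+b-u)-\sum_{t<\tau<t+b}(t+b-\tau)s_\tau.\tag{3}$$

Thus SU asks for a nonnegative integer vector $s$ that minimizes $Z(n+1)$ subject to $\sum_\tau s_\tau\le m$ and $P_t\ge d_t$ for all $t$. The *start-up polytope* is the convex hull of the feasible vectors $s$.

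### 2.2 Algorithms

The first algorithm is the standard propagation method for constraints closed under maximum (Jeavons and Cooper, 1995).

**Proposition 1.** *If $\bar u\le\delta$ and $(u-\bar u)/\delta$ is an integer, then SU can be solved in polynomial time.*

*Proof.* Fix $H\in[0,mn]$. By (2), solutions of value at most $H$ correspond to integers $Z(0),\dots,Z(n+1)\in[0,mn]$ with

$$Z(0)\le0,\qquad Z(1)\le0,\qquad Z(n+1)\le\min\{H,Z(n)+m\},$$

and, for $t\in[1,n]$,

$$Z(t)\le\tfrac12\big(Z(t-1)+Z(t+1)\big),\qquad Z\big((t+b-u)^+\big)\le bZ(t+1)+(1-b)Z(t)-d_t.$$

Each inequality bounds one variable from above by a nondecreasing function of the variables. Start with all variables at $mn$. While some inequality is violated, decrease its left-hand variable by one. The current vector always dominates every solution. After $O(mn^2)$ decrements, either it is a solution or a variable is negative and no solution exists. Binary search on $H$ completes the algorithm. □

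The second algorithm uses the fact that (2) links period $t$ only to its neighbors and to periods about $u-b$ earlier.

**Proposition 2.** *For arbitrary data, SU can be solved with $(mn)^{O(\sqrt n)}$ arithmetic operations, and the start-up polytope has an extended formulation of that size.*

*Proof.* Use the variables $Z(0),\dots,Z(n+1)\in[0,mn]$, and let $W=\lfloor u-b\rfloor$. The load constraint for period $t$ involves only the indices $t-W-1$, $t-W$, $t$ and $t+1$. Every other constraint involves at most three consecutive indices.

If $W\le\sqrt n$, assign the variables in order and remember the last $W+2$ values. If $W>\sqrt n$, assign one residue class modulo $W$ at a time. Each constraint lies within three cyclically consecutive classes, so it suffices to remember the first two classes and the latest two.

In both cases a state consists of $O(\sqrt n)$ values. Hence SU is a shortest path problem in an acyclic network of size $(mn)^{O(\sqrt n)}$. As in Martin et al. (1990), the unit flows in this network form an extended formulation. □

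## 3 Lower Bounds

Fix a rational $b>1$. We cut the horizon into rows of $u$ periods and use the loads to impose Boolean constraints on the resulting array.

### 3.1 Boolean Boards

A *board* is a rectangular array with an even number $C$ of columns. Its cells are numbered $1,\dots,N$ row by row, so cell $k-1$ is to the left of cell $k$ and cell $k-C$ is above it. Cell $k$ holds a bit $\beta_k$. There are four kinds of constraint.

- A *tie* at $k$ requires $\beta_k=\beta_{k-C}$.
- A *gate* at $k$ requires $\beta_k\le\beta_{k-1}\vee\beta_{k-C}$ if $k$ is even, and $\beta_k\ge\beta_{k-1}\wedge\beta_{k-C}$ if $k$ is odd.
- A *link* at $k$ requires $\beta_k=\beta_{k-1}$.
- An *anchor* at $k$ requires $\beta_{k-1}=\beta_k=1$ if $k$ is even, and $\beta_{k-1}=\beta_k=0$ if $k$ is odd.

The rows are grouped into *steps* of three. A cell in the first row of a step carries a tie, a gate or nothing. Every cell in the second and third rows carries a tie. A cell in the second row may also carry either a link or an anchor. The top row of the board has no constraints, and the first column has only ties.

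**Proposition 3.** *Given a 3-CNF formula with $M$ clauses, one can construct in polynomial time a board with $O(M)$ rows and $O(M)$ columns that is satisfiable if and only if the formula is.*

*Proof.* Each column holds one bit throughout a step. At the next step it keeps that bit, receives an arbitrary bit, or receives the output of a gate.

We maintain an ordered list of bits, separated by spare columns. A bit can be guessed or discarded. Using a link, it can be copied to an adjacent spare column, and hence moved or duplicated. Links also test that neighbors in the list are equal. An anchor of suitable parity, applied to two copies of a bit, tests that the bit has a given value.

Let $\alpha,\alpha'$ be neighbors in the list. By copying them into adjacent columns and applying a gate, we can insert between them an arbitrary bit $\gamma\le\alpha\vee\alpha'$, or an arbitrary bit $\gamma\ge\alpha\wedge\alpha'$. This yields the following operations, each using a constant number of steps and columns.

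1. *Negation.* Testing $\gamma=1$ in the first case enforces $\alpha\vee\alpha'=1$. Testing $\gamma=0$ in the second enforces $\alpha\wedge\alpha'=0$. Guessing $\alpha'$ and making both tests gives $\alpha'=\neg\alpha$. Consequently, any two-literal clause on neighbors can be tested.
2. *OR, AND and NAND.* Insert $\gamma\le\alpha\vee\alpha'$ and test $\alpha\le\gamma$ and $\alpha'\le\gamma$. This inserts $\alpha\vee\alpha'$. Negations give the other two functions.
3. *Exclusive or.* Insert the NAND $\gamma$ of $\alpha$ and $\alpha'$. Insert the NAND of $\alpha,\gamma$ and the NAND of $\gamma,\alpha'$, and discard $\gamma$. The NAND of the two new bits is $\alpha\oplus\alpha'$.
4. *Exchange.* Three insertions of an exclusive or turn $(\alpha,\alpha')$ into $(\alpha,\alpha',\alpha\oplus\alpha',\alpha,\alpha')$. Keep the second and fourth bits. This is the classical planar crossover (see McColl, 1981).

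Now guess one bit for each of the $3M$ variable occurrences, listed by variable, and test that occurrences of the same variable agree. Odd-even transposition sort (Knuth, 1998) rearranges the list by clause in $3M$ rounds of disjoint exchanges of neighbors. Finally, evaluate and test all clauses in parallel. □

### 3.2 From Boards to Loads

Given a board, let $q$ be the denominator of $b$ in lowest terms, and set

$$B=\lceil b\rceil,\qquad L=B+3,\qquad u=CL,\qquad t_k=kL,\qquad y_k=t_k+b,\qquad n=t_{N+C+1}.$$

Here $t_k$ and $y_k$ are defined for all integers $k$, and $y_k-u=y_{k-C}$. Table 1 defines an integer reference vector $s^0$. It may have negative entries, since it serves only to specify the data.

**Table 1:** Entries of $s^0$ for $k\in[1,N+1]$. All other entries are zero.

| Constraint at $k$ | $s^0_{t_k-2}$ | $s^0_{t_k-1}$ |
|---|---|---|
| link | $qL-1$ | $-1$ |
| anchor | $q(b+1)$ | $-q(b+2)$ |
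| gate | $0$ | $qL$ |
| none of these three | $qL$ | $0$ |

Define $Z^0$ and $P^0$ from $s^0$ by the linear formulas of Section 2.1. Let $m=\sum_\tau s^0_\tau$ and $H=Z^0(n+1)$. At most a third of the cells carry anchors, so $m>0$.

With $\kappa=(b-1)(L-1-b)$, we impose the following requirements on $\Delta_t=P_t-P^0_t$:

$$\Delta_{t_k}\ge0\qquad\text{for }k\in[1,N+C+1],\tag{4a}$$
$$\Delta_{t_k-1}\ge0,\quad\Delta_{t_k+1}\ge0\qquad\text{for each tie at }k,\tag{4b}$$
$$\Delta_{t_k-1}\ge1-q(b^2+\kappa)\qquad\text{for each gate at }k.\tag{4c}$$

Each requirement is a lower bound on one $P_t$. Let $d_t$ be the maximum of zero and all such bounds for periods up to $t$. This load is nondecreasing. For $s\ge0$, the sequence $P_t$ is nonnegative and nondecreasing, so covering the load is equivalent to (4).

For a solution $s$, put $Y=Z-Z^0$ and $v_k=Y(t_k+1)-Y(t_k)$. Up to an additive constant, $v_k$ is the number of generators on in period $t_k$. Call cell $k$ *positive* if $v_k>0$. Give a positive cell the bit 1 if $k$ is even and the bit 0 if $k$ is odd, and use the opposite rule for the other cells. The constraints of the board then read as follows.

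- Tie: both or neither of $k$ and $k-C$ are positive.
- Gate: if $k-1$ and $k$ are positive, then so is $k-C$.
- Link: exactly one of $k-1$ and $k$ is positive.
- Anchor: $k$ is positive and $k-1$ is not.

**Proposition 4.** *Every feasible solution of this instance has value at least $H$. In a solution of value $H$, each $v_k$, $k\in[1,N]$, is a multiple of $q$, and the bits satisfy the board. Conversely, every satisfying assignment arises from a solution of value $H$ with all $v_k\in\{0,q\}$.*

*Proof.* We first prove the bound, then derive the constraints of the board, and finally prove the converse.

**1. The bound.** Since $P^0_n=mu$, requirement (4a) for period $n$ forces all $m$ generators to start by time $n+b-u=y_{N+1}$. Hence $Y(y)=Z(n+1)-H$ for all $y\ge y_{N+1}$. For $k\le0$ we have $y_k\le b<t_1-2$, so $Y(y_k)=Z(y_k)\ge0$.

The vector $s^0$ vanishes strictly between $t_k$ and $y_k$. Thus (3) and (4a) give

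$$0\le\Delta_{t_k}=Y(y_k)-Y(y_{k-C})-\sum_{t_k<\tau<y_k}(y_k-\tau)s_\tau.\tag{5}$$

Along each residue class of $k$ modulo $C$, the values $Y(y_k)$ therefore start nonnegative, never decrease, and end at $Z(n+1)-H$. This proves $Z(n+1)\ge H$.

Assume in parts 2–4 that equality holds. Then $Y(y_k)=0$, and (5) gives $s_\tau=0$ for $\tau\in[t_k+1,t_k+B-1]$. Consequently

$$Y(y)=f_k(y):=v_k(y-y_k)\qquad\text{for }t_k\le y\le t_k+B.\tag{6}$$

Both $v_k$ and $Y(t_k)=-bv_k$ are integers, so $q$ divides $v_k$. In particular, a positive cell has $v_k\ge q$.

**2. Ties.** Because $b>1$, we have $B\ge2$ and $y_{k-C}-1>t_{k-C}$. By (6) and Table 1,

$$Y(t_k-1)=f_k(t_k-1)+s_{t_k},\qquad Y(y_{k-C}+1)=v_{k-C}+(b+1-B)s_{t_{k-C}+B}.$$

Substituting in (2) gives

$$\begin{aligned}\Delta_{t_k-1}&=v_{k-C}-v_k-(b-1)s_{t_k},\\ \Delta_{t_k+1}&=v_k-v_{k-C}-(b+1-B)s_{t_{k-C}+B}.\end{aligned}\tag{7}$$

The factors $b-1$ and $b+1-B$ are positive. Adding the two inequalities (4b) shows that $s_{t_k}=s_{t_{k-C}+B}=0$, and then $v_k=v_{k-C}$.

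**3. Gates.** If there is a gate at $k$, then $s^0$ vanishes on $[t_{k-1}+1,t_k-2]$. So $Y$ is convex between $t_{k-1}$ and $t_k-1$, and $Y(t_k-1)\ge f_{k-1}(t_k-1)=(L-1-b)v_{k-1}$. By (2),

$$\Delta_{t_k-1}\le v_{k-C}-b^2v_k-\kappa v_{k-1}.\tag{8}$$

If $k-1$ and $k$ were positive and $k-C$ were not, the right side would be at most $-q(b^2+\kappa)$, contradicting (4c).

**4. Links and anchors.** Let $k$ lie in the second row of a step, outside the first column. The ties at $k-1+C$ and $k$ give $s_{t_{k-1}+B}=s_{t_k}=0$. Hence $Y$ follows $f_{k-1}$ up to $t_k-2$ and follows $f_k$ from $t_k-1$. Taking second differences,

$$\begin{aligned}s_{t_k-2}&=s^0_{t_k-2}-(L-1-b)v_{k-1}-(b+1)v_k,\\ s_{t_k-1}&=s^0_{t_k-1}+(L-2-b)v_{k-1}+(b+2)v_k.\end{aligned}\tag{9}$$

Note that $L-2-b\ge1$. For a link, the first quantity is negative if both cells are positive, and the second is negative if neither is. For an anchor, (9) yields

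$$(b+2)s_{t_k-2}+(b+1)s_{t_k-1}=-Lv_{k-1},$$
$$(L-2-b)s_{t_k-2}+(L-1-b)s_{t_k-1}=L(v_k-q).$$

Thus $v_{k-1}\le0$ and $v_k\ge q$. All constraints of the board hold.

**5. The converse.** Given a satisfying assignment, choose the corresponding $v_k\in\{0,q\}$, and put $v_k=0$ for $k\notin[1,N]$. Define $Y=f_k$ on $[t_k,t_{k+1}-2]$. At $t_k-1$, let $Y=f_{k-1}$ if there is a gate at $k$, and $Y=f_k$ otherwise. These values are integers. Interpolate linearly between them.

Let $s$ be $s^0$ plus the second differences of $Y$. Since $Y(y)=0$ for $y\le t_1-2$ and for $y\ge t_{N+1}-1$, we have $Z=Z^0+Y$, $\sum_\tau s_\tau=m$ and $Z(n+1)=H$.

Only periods of the form $t_k-2$, $t_k-1$ and $t_k$ can have $s_\tau\ne0$. If there is no gate at $k$, then $s_{t_k}=0$ and (9) holds. By Table 1, both quantities in (9) are nonnegative for every permitted pair $(v_{k-1},v_k)$. If there is a gate at $k$, then $s_{t_k-2}=0$ and

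$$s_{t_k-1}=qL-(L-b)v_{k-1}-bv_k\ge0,\qquad s_{t_k}=(L-1-b)v_{k-1}+(b+1)v_k\ge0.$$

Thus $s\ge0$. The identities in (5) and (7) show that (4a) and (4b) hold with equality. For a gate, (8) holds with equality. Each permitted triple makes its right side exceed $-q(b^2+\kappa)$ by at least $q\min\{1,b^2,\kappa\}$. This is at least 1, because $q(b-1)\ge1$. Hence (4c) holds. □

### 3.3 Consequences

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo et al., 2001).

**Theorem 1.** *For every fixed rational $\bar u/\delta>1$, problem SU is strongly NP-hard, even with a nondecreasing load and $m=O(n)$. Under ETH, these instances cannot be solved in time $2^{o(\sqrt n)}$.*

*Proof.* Combine Propositions 3 and 4. We have $n=O(M^2)$ and $m=O(n)$. After scaling by $q$, all loads and limits are polynomially bounded integers. □

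In particular, among generators for which $\bar u$ and $u$ are positive multiples of $\delta$, SU is polynomial for $\bar u=\delta$ and strongly NP-hard for every larger multiple.

The next result needs no complexity assumption. The *extension complexity* of a polytope is the least number of inequalities in a linear extended formulation. It does not increase on passing to a face or an affine image. Fiorini et al. (2015) prove that it is $2^{\Omega(M)}$ for the correlation polytope $\operatorname{conv}\{(\alpha_i\alpha_j)_{i\le j}:\alpha\in\{0,1\}^M\}$.

**Theorem 2.** *For every fixed rational $\bar u/\delta>1$, there are instances of SU with arbitrarily large $n$, nondecreasing load and $m=O(n)$ whose start-up polytopes have extension complexity $2^{\Omega(\sqrt n)}$.*

*Proof.* Using the operations of Proposition 3, guess bits $\alpha_1,\dots,\alpha_M$ and reverse their order by odd-even transposition sort. Every pair is exchanged once. Just before exchanging $\alpha_i$ and $\alpha_j$, compute $\alpha_i\wedge\alpha_j$, record it as described next, and discard it. Record each $\alpha_i$ as well. The board has $O(M)$ rows and columns.

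To record a bit, place it in an even cell $k$ in the second row of a step. Put anchors at $k-1$ and $k+2$, using spare columns, and put no link or anchor at $k$ or $k+1$. This does not restrict the bit. In a solution of value $H$, the anchors give $v_{k-1}\ge q$ and $v_{k+1}\le0$. The first line of (9) at $k$ then gives $v_k\le q$, and the second line at $k+1$ gives $v_k\ge0$. Hence $v_k/q$ equals the recorded bit.

By Proposition 4, the equation $Z(n+1)=H$ defines a face of the start-up polytope. The affine map that lists the recorded values $v_k/q$ sends this face onto the correlation polytope. Finally, $n=O(M^2)$. □

By Proposition 2, the exponents in Theorems 1 and 2 are optimal up to a factor $O(\log n)$.

**Corollary 1.** *For every fixed rational $\bar u/\delta>1$ and any $0\le\ell\le\bar u$, the lower bounds of Theorems 1 and 2 hold for IUC and for the convex hull of its feasible solutions. They remain valid if minimum up and down times are imposed within the horizon.*

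*Proof.* Use the same instances with $h=1$ and $f=|H|+1$. All $m$ generators must be on in period $n$. A solution with more than $m$ start-ups costs more than $fm+H$. In a solution with exactly $m$ start-ups, no generator shuts down. Conversely, a solution of SU, run at maximum output, satisfies (1) and any minimum up and down times.

So every solution costs at least $fm+H$, and the solutions attaining this cost project onto the solutions of SU of value $H$. □

## 4 Disaggregation

Let $a=(\bar u-\ell)/\delta$, and call $(p_t-\ell x_t)/\delta$ the *level* in period $t$. A *run* is a maximal interval in which a generator is on, together with its levels. Within a run, levels lie between $0$ and $(u-\ell)/\delta$ and change by at most one per period. The first level is at most $a$, and so is the last unless the run ends in period $n$.

### 4.1 Start-Up Limit Within One Ramp

An elementary uncrossing argument settles the case $a\le1$.

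**Proposition 5.** *If $\bar u\le\ell+\delta$, then DA can be solved in polynomial time.*

*Proof.* By interval coloring, a collection of runs with totals $(x,s)$ can be assigned to $m$ generators exactly when $x_{t-1}+s_t\le m$ for all $t$.

Suppose two runs occupy $[i,j]$ and $[i',j']$ with $i<i'\le j<j'$. Extend their levels by zero to $[i,j']$. Since $a\le1$, both sequences still change by at most one per period. Their maximum is a run on $[i,j']$, and their minimum is a run on $[i',j]$. This replacement preserves $(p,x,s)$ and increases the sum of squared lengths.

We may therefore assume that each shut-down ends the most recently started run among those on in the preceding period. This rule determines the intervals from $(x,s)$. Finding the levels is then a linear program. □

### 4.2 Larger Start-Up Limits

Assume $a>1$ and put $c=\min\{a,2\}$. We label each transition between consecutive periods U, D or F, and require the following.

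- At U, continuing runs rise by one, new runs start at level $a$, and ending runs stop from level 0.
- At D, continuing runs fall by one, new runs start at level 0, and ending runs stop from level $a$.
- At F there is no extra requirement. We call these transitions *ports*.

Given the numbers of starting, continuing and ending runs, rule U describes the only way to attain the largest possible change in total level. Rule D does the same for the smallest change. These are the equality cases of the two-period ramping inequalities of Damcı-Kurt et al. (2016). An aggregate schedule can thus enforce both rules.

A *switch* is the sequence of six transitions

$$\mathrm F^+,\ \mathrm F^+,\ \mathrm U,\ \mathrm D^-,\ \mathrm D,\ \mathrm F^-,$$

where $+$ marks one start-up and $-$ marks one shut-down. Put $e=(a-c,\ a+c-1,\ 1-a)$ and $\epsilon=(c,\ 1-c,\ -1)$.

**Proposition 6.** *Suppose the two runs that start in a switch also end in it. Let $\rho\in\mathbb R^3$ list the changes in their total level at the three ports. If $\theta\in\mathbb R^3$ satisfies $\theta\cdot\epsilon=0$ and $\theta_2>\theta_1$, then $\theta\cdot\rho\le\theta\cdot e$, with equality only for $\rho=e$ and $\rho=e+\epsilon$. Both outcomes are attainable if $u\ge\bar u+2\delta$.*

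*Proof.* Let $\xi\le a$ be the starting level of the older run. After the second transition, the run that ends first must be at level $a-1$. Let $\eta$ be the level of the other run at that time. Then $\rho=(\xi,\ \eta+a-1-\xi,\ 1-\eta)$. Since $\theta_2-\theta_3=c(\theta_2-\theta_1)$, the value $\theta\cdot\rho$ equals $(\theta_2-\theta_1)(c\eta-\xi)$ plus a constant.

*Case 1.* The older run ends first. Then $\xi\ge\max\{0,a-2\}=a-c$ and $\eta\le a$. So $c\eta-\xi\le(c-1)a+c$, with equality only at $(\xi,\eta)=(a-c,a)$. This gives $\rho=e$.

*Case 2.* The younger run ends first. Then $\eta\le\xi+1$. Since $c>1$, the same bound holds, with equality only at $(\xi,\eta)=(a,a+1)$. This gives $\rho=e+\epsilon$.

The first outcome is attained by runs with levels $(a-c,a-1,a)$ and $(a,a+1,a,a-1)$. The second is attained by runs with levels $(a,a+1,a+2,a+1,a)$ and $(a-1,a)$. □

**Theorem 3.** *For every fixed rational $(\bar u-\ell)/\delta>1$, problem DA is strongly NP-complete.*

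*Proof.* The problem is in NP, because the levels can be found by linear programming once the intervals are given.

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete (Garey and Johnson, 1979, problem SP17). The input consists of three lists $\mathcal A,\mathcal B,\mathcal C$ of $r$ positive integers each, with $\sum\mathcal A+\sum\mathcal B=\sum\mathcal C$. The question is whether the entries can be partitioned into triples $(\alpha,\beta,\gamma)$, one entry from each list, with $\alpha+\beta=\gamma$.

**1. Items.** An *item* $i$ is a distinct value within one list, and $\mu_i$ is its multiplicity. Choose an integer $\Lambda$ larger than every entry. Table 2 assigns each item a weight $\epsilon_i$ and a price $\theta_i$.

**Table 2:** Weights and prices.

| Item | $\epsilon_i$ | $\theta_i$ |
|---|---|---|
| $\gamma\in\mathcal C$ | $c$ | $\gamma/c$ |
| $\alpha\in\mathcal A$ | $1-c$ | $(\alpha+\Lambda)/(c-1)$ |
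| $\beta\in\mathcal B$ | $-1$ | $\beta-\Lambda$ |

The prices are distinct, and $\sum_i\mu_i\epsilon_i\theta_i=0$.

**2. The aggregate schedule.** The middle part of the horizon contains one switch for each triple of entries with $\alpha+\beta=\gamma$. Its ports belong, in order, to the items $\gamma,\alpha,\beta$, whose prices satisfy the hypothesis of Proposition 6. After the switches comes one extra port for each item. Let $S$ be the number of switches and $T$ the number of transitions in the middle part.

For a port $t$, let $\theta(t)$ be the price of its item, and put

$$\sigma_{ti}=\operatorname{sgn}(\theta(t)-\theta_i),\qquad G_i=\sum_t\sigma_{ti}.$$

Before the middle part, place $4T+1$ transitions U. During these, start $2r$ runs for each item $i$, timed so that they enter the middle part at level $a+3T-G_i$. This is possible because $|G_i|\le T$. Call these the *long runs* of $i$. After the middle part, place $3T-S+1$ transitions D, and end all remaining runs at the last one.

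Let $m$ be the total number of runs, and let $u=\bar u+5T\delta$. At each U and D, prescribe the extreme change in total level. At a port $t$, prescribe the change

$$2r\sum_i\sigma_{ti}+e(t).\tag{10}$$

Here $e(t)$ is the corresponding entry of $e$ at a switch port, and $e(t)=\mu_i\epsilon_i$ at the extra port of item $i$. This defines $(p,x,s)$, with polynomially bounded entries and bounded denominators.

**3. A matching gives a decomposition.** Use outcome $e+\epsilon$ in the switches of the matching and outcome $e$ in the others. A long run of item $i$ changes its level by

- $\sigma_{ti}$ at the ports of other items;
- $-\epsilon_i/(2r)$ at its own ports in the matching, and $0$ at its other switch ports;
- $\mu_i\epsilon_i/(2r)$ at its extra port.

These changes have absolute value at most one and sum to $G_i$. So the run stays between levels $a$ and $a+5T$ and stops from level $a$. The totals agree with (10). Give each run its own generator.

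**4. A decomposition gives a matching.** Every run obeys rules U and D. Long runs enter the middle part at level at least $a+2T$, so they are too high to stop there. Hence the two runs that start in a switch also end in it. Each long run of item $i$ finally stops from level $a$, so its changes $\rho_t$ at the ports sum to $G_i$. Therefore

$$\sum_t\theta(t)\rho_t=\theta_iG_i+\sum_t(\theta(t)-\theta_i)\rho_t\le\sum_t\theta(t)\sigma_{ti},\tag{11}$$

with equality only if $\rho_t=\sigma_{ti}$ at every port of another item.

Multiply (10) by $\theta(t)$ and sum over the ports. Because $\sum_i\mu_i\epsilon_i\theta_i=0$, the result equals the sum of the upper bounds in (11) and Proposition 6, taken over all long runs and switches. All these bounds are therefore tight. Thus each switch has outcome $e$ or $e+\epsilon$, and the changes of each long run at its own ports sum to zero.

Let $\nu_i$ be the number of switches with outcome $e+\epsilon$ that contain item $i$. Summing (10) over the ports of $i$ gives $\nu_i\epsilon_i=\mu_i\epsilon_i$. Since $\epsilon_i\ne0$, these switches use every value exactly as often as it occurs in its list. They yield the required partition. □

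## 5 Conclusion

When the start-up limit exceeds the ramp limit, ramp-up constraints alone make unit commitment strongly NP-hard and rule out compact formulations of its convex hull. This holds for identical generators, constant costs and a nondecreasing load. With ramping in both directions, disaggregation becomes NP-complete as soon as $\bar u$ exceeds $\ell+\delta$.

Our hard instances have $u/\delta$ growing with the horizon, and the lower bounds concern exact solutions. Indeed, rounding up the numbers of operating generators in the linear relaxation of SU preserves feasibility and adds less than $n$ to the objective. Two cases remain open: SU when $\bar u\le\delta$ and $(u-\bar u)/\delta$ is not an integer, and disaggregation with $\mathcal U$ in place of $\mathcal R$ when $\bar u>\ell+\delta$.
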